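# From projected flows to algorithms: which convergence rates survive discretization with a constant stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the forward-backward discretization of the flow $\dot z\in-F(z)-\partial\varphi(z)$, with $\varphi$ convex and $F$ Lipschitz on bounded sets. The Arrow-Hurwicz-Uzawa algorithm is a special case. The vector field may be discontinuous, so classical discretization theorems do not apply. In finite dimension, and without monotonicity, we prove that a closed set of equilibria is semiglobally exponentially stable for the flow if and only if it is so for the algorithm, uniformly in small stepsizes. For monotone Lipschitz $F$ in a Hilbert space, with an equilibrium, we also treat residual bounds of order $t^{-\beta}$, $0<\beta\le1$, that hold against arbitrary comparison points. If $\beta>1/2$, the algorithm with a small constant stepsize inherits the rate, up to a power of a logarithm. If $\beta\le1/2$, it can fail to converge for every stepsize in $(0,1]$. As an application, the Arrow-Hurwicz-Uzawa algorithm is semiglobally exponentially stable for every smooth convex program with a strongly convex cost that admits a Lagrange multiplier.

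**Keywords** Primal-dual algorithm · Projected dynamical systems · Forward-backward splitting · Exponential stability

**Mathematics Subject Classification** 37N40 · 47H05 · 90C25 · 93C55

## 1 Introduction

### 1.1 Problem overview and literature review

This article compares the algorithm

$$z^{k+1}=\operatorname{prox}_{\gamma\varphi}\big(z^k-\gamma F(z^k)\big),\tag{1}$$

where $\varphi$ is convex and $\gamma>0$ is a constant stepsize, with the flow

$$\dot z\in-F(z)-\partial\varphi(z)\tag{2}$$

that it discretizes. If $\varphi$ is the indicator function of a closed convex set, then (2) is a projected dynamical system, whose velocity may jump at the boundary. The motivating case is the Arrow-Hurwicz-Uzawa algorithm [1]

$$x^{k+1}=x^k-\gamma\big(\nabla f(x^k)+\nabla g(x^k)\lambda^k\big),\qquad \lambda^{k+1}=\max\{0,\lambda^k+\gamma g(x^k)\}\tag{3}$$

for minimizing $f(x)$ subject to $g(x)\le0$.

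Bin, Notarnicola and Parisini [4] proved that (3) is semiglobally exponentially stable when $f$ is strongly convex, $g$ is convex, both are $C^2$, and the active constraint gradients are linearly independent. They also showed that global convergence can fail. Convergence of the corresponding flow was already known [8, 11]. As they explain, however, the classical discretization theorems [24] need a continuous vector field. They therefore constructed a Lyapunov function with a cross term directly in discrete time. Li, Pavel, Antsaklis and Lin [17] recently used a related construction to prove semiglobal convergence in games under Slater's condition.

We ask whether a separate discrete-time analysis is necessary. *Which convergence estimates for (2) imply, by themselves, the same estimates for (1)?*

General perturbation results give convergence to a neighborhood that shrinks with $\gamma$ [16, 22]. Asymptotic equivalence results for monotone flows impose summability conditions on the steps [20]. The criteria of Josz [15] use a discrete-time Lyapunov function in addition to a continuous-time one. The standard constant-stepsize theory of (1) assumes cocoercivity or strong monotonicity [3], and Lagrangian problems generally have neither.

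Three results are closer to ours. Higham, Mao and Stuart [13] proved that a stochastic differential equation and its discretization are exponentially stable together, under a finite-time error bound relative to the initial state. Raghunathan and Linderoth [21] proved an equivalence for a class of linear complementarity systems, for stability certified by extended quadratic Lyapunov functions. Finally, for a power-bounded *linear* operator $T$, Nevanlinna [18] and Dungey [10] characterized the decay $\|T^{k+1}-T^k\|=O(k^{-\beta})$, $1/2\le\beta\le1$, through the semigroup $e^{-t(I-T)}$. The special role of the exponent $1/2$ is already visible in [10].

### 1.2 Contributions

We prove the following results for $\varphi$ proper, lower semicontinuous and convex, and $F$ Lipschitz on bounded sets.

1. *Exponential rates (Theorem 1).* In finite dimension, semiglobal exponential stability of a closed set of equilibria of (2) is equivalent to the same property for (1), with constants uniform in small $\gamma$. No monotonicity or nondegeneracy is assumed, so nonconvex programs and games are covered.
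2. *Polynomial rates (Theorem 2).* Suppose that $F$ is monotone and Lipschitz and that an equilibrium exists. If the flow has residual rate $t^{-\beta}$ with $\beta>1/2$, in the sense of Definition 1, then (1) with small $\gamma$ has the same rate, up to a power of a logarithm.
3. *Sharpness (Theorem 3).* The second result fails at $\beta=1/2$. The first fails if $\partial\varphi$ is replaced by a general maximal monotone operator.
4. *Primal-dual algorithms (Theorem 4).* A short computation on the flow gives an $O(1/k)$ last-iterate residual for proximal gradient descent-ascent on smooth strongly-convex-concave problems with a saddle point. It also gives the theorem of [4] with existence of a multiplier in place of linear independence.

### 1.3 Comparing the algorithm with restarted flows

The usual argument bounds the distance between the algorithm and the flow by a small multiple of the initial distance to equilibrium. It relies on the speed being proportional to that distance. This is false for (3): the multiplier of an inactive constraint falls at a speed bounded away from zero until it vanishes.

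We therefore compare the algorithm with a flow launched slightly *later*. Convexity of $\varphi$ forces the speed to become proportional to the initial distance after a short transient. For polynomial rates, one restart is not enough. We launch flows from a sequence of past iterates, at doubly exponentially spaced times, and use the endpoint of each as the comparison point for the next.

### 1.4 Organization and notation

*Organization.* Section 2 sets up the framework and Sect. 3 states the results. Sections 4–7 contain the proofs.

*Notation.* $H$ is a real Hilbert space with inner product $\langle\cdot\mid\cdot\rangle$ and norm $|\cdot|$. Closed balls are written $\overline{\mathbb B}_\rho(z)$. We identify $\mathbb C$ with $\mathbb R^2$, and $\operatorname{prox}_{\gamma\varphi}=(I+\gamma\partial\varphi)^{-1}$.

## 2 The framework

### 2.1 Standing assumption and equilibria

**Assumption 1** The function $\varphi:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. With $D$ the closure of its domain, $F:D\to H$ is Lipschitz on bounded sets.

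Let $A:=F+\partial\varphi$, whose domain is dense in $D$. The *residual* is

$$R(z):=\min\{|p|:p\in A(z)\},$$

with $R=+\infty$ outside $\operatorname{dom}A$. An *equilibrium* is a point where $R=0$. We write (1) as $z^{k+1}=Tz^k$, with $z^0\in D$. The fixed points of $T$ are exactly the equilibria.

For (3), we have $z=(x,\lambda)$ and $F=(\nabla f+\nabla g\,\lambda,\,-g)$, and $\varphi$ is the indicator function of $\{\lambda\ge0\}$. The equilibria are the KKT pairs.

### 2.2 Solutions of the flow

A solution of (2) is a continuous curve in $D$ that is locally absolutely continuous for $t>0$ and satisfies (2) almost everywhere. It is determined by its initial point $z$, and we denote it by $S_tz$.

We use the following standard facts [5, Ch. 3], [2, Ch. 4]. Suppose that, for some $L>0$ and $\ell\in[0,L]$ and for all $z,u\in D$,

$$|F(z)-F(u)|\le L|z-u|,\qquad\langle F(z)-F(u)\mid z-u\rangle\ge-\ell|z-u|^2.\tag{4}$$

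The first inequality implies the second with $\ell=L$, while $\ell=0$ means that $F$ is monotone. Under (4), $A+\ell I$ is maximal monotone, solutions exist for all $z\in D$ and $t\ge0$, and

$$|S_tz-S_tu|\le e^{\ell t}|z-u|,\qquad R(S_tz)\le e^{\ell t}R(z).\tag{5}$$

For $z\in\operatorname{dom}A$, the solution is locally Lipschitz, and its right derivative at every $t$ is minus the least-norm element of $A(S_tz)$. If $F=0$, then for all $z,u\in D$ and $t>0$,

$$\varphi(S_tz)\le\varphi(u)+\frac{|z-u|^2}{2t},\qquad R(S_tz)\le R(u)+\frac{|z-u|}{t}.\tag{6}$$

To *truncate* $F$ means to compose it with the projection onto the intersection of $D$ with a closed ball. The truncated map satisfies (4). Solutions and iterates are unchanged while they remain in the ball.

## 3 Main results

Assumption 1 is in force throughout, except in Theorem 3(b).

### 3.1 Exponential rates

**Theorem 1** *Let $H$ be finite-dimensional, $E$ a nonempty closed set of equilibria, $d(z):=\operatorname{dist}(z,E)$, and $\Omega$ a relatively open subset of $D$. The following are equivalent.*

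**(F)** *For every compact $\Xi\subseteq\Omega$, there are a compact $\Xi'\subseteq\Omega$, $M\ge1$ and $\alpha>0$ such that every solution of (2) from $z\in\Xi$ exists for all $t\ge0$, stays in $\Xi'$, and satisfies*

$$d(S_tz)\le Me^{-\alpha t}d(z).\tag{7}$$

**(A)** *For every compact $\Xi\subseteq\Omega$, there are a compact $\Xi'\subseteq\Omega$, $M\ge1$ and $\alpha,\bar\gamma>0$ such that, for all $\gamma\in(0,\bar\gamma)$, every solution of (1) from $z^0\in\Xi$ stays in $\Xi'$ and satisfies*

$$d(z^k)\le Me^{-\alpha\gamma k}d(z^0).\tag{8}$$

*Moreover, suppose that (F) holds and that (7) is valid with $(M,\alpha)$ on a neighborhood of $\Xi'$ in $D$. Then, for any $M'>M$ and $\alpha'\in(0,\alpha)$, (8) holds on $\Xi$ with $(M',\alpha')$ for all small $\gamma$.*

The case $\Omega=D$ is semiglobal exponential stability. Other choices of $\Omega$ cover local stability and domains of attraction. The theorem also yields a Lyapunov function for the algorithm.

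**Corollary 1** *In Theorem 1, let (F) hold with $\Omega=D$ and $E$ compact. For every compact $\Xi\subseteq D$ there are $a,b,\Lambda,\bar\gamma>0$ with the following property. For each $\gamma\in(0,\bar\gamma)$ there is $V:D\to\mathbb R$ such that $d^2/2\le V\le\Lambda d^2$ on $D$ and $V\le b$ on $\Xi$. Whenever $V(z)\le b$, there is $\xi\in H$ with $|\xi|\le\Lambda d(z)$ such that, for all $w\in H$,*

$$V\big(\operatorname{prox}_{\gamma\varphi}(z-\gamma F(z)+\gamma w)\big)\le(1-a\gamma)V(z)+\gamma\langle\xi\mid w\rangle+\Lambda\gamma^2|w|^2.\tag{9}$$

This addresses the robustness question raised at the end of [4]. By Young's inequality, the right side of (9) is at most

$$(1-a\gamma/2)V(z)+\gamma(\Lambda^2/a+\Lambda\bar\gamma)|w|^2.$$

Hence sufficiently small errors in $F$ leave $\{V\le b\}$ invariant and produce at most a proportional asymptotic error. The threshold and the gain do not depend on $\gamma$.

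### 3.2 Polynomial rates

**Definition 1** Let $F$ be monotone and Lipschitz. The flow has *rate $\beta\in(0,1]$ with constants $C,K\ge1$* if, for all $z,u\in\operatorname{dom}A$ and $t>0$,

$$R(S_tz)\le C\,R(u)+\frac{K}{t^\beta}\big(|z-u|+R(z)\big).\tag{10}$$

When $u$ is an equilibrium, (10) is an ordinary convergence rate. Allowing every $u$ requires the estimate to hold for approximate equilibria as well. Convex gradient flows have rate $1$ by (6). If $A$ is linear, (10) with $C=1$ follows from $\|Ae^{-tA}\|\le Kt^{-\beta}$.

**Theorem 2** *Let $F$ be monotone and $L$-Lipschitz on $D$, with $L\ge1$, and let $z^\star$ be an equilibrium. Suppose that the flow has rate $\beta\in(1/2,1]$ with constants $C,K$, and set $\nu:=\log C/\log(\beta+\frac12)$. There are $c,C_\star>0$, depending only on $(\beta,C,K)$, such that for $0<\gamma\le c/L^2$ every solution of (1) converges weakly to an equilibrium and satisfies*

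$$|z^k-z^\star|\le2|z^0-z^\star|\quad\text{for all }k,$$

$$R(z^k)\le C_\star L\,|z^0-z^\star|\,\frac{\log^\nu(e+\gamma k)}{(\gamma k)^\beta}\quad\text{for }\gamma k\ge1.$$

*In particular, the logarithmic factor is absent when $C=1$.*

### 3.3 Sharpness

**Theorem 3**

(a) *There are a Hilbert space, a continuous convex $\varphi$ and a skew-adjoint linear $F$ with $\|F\|\le1$ such that $0$ is the only equilibrium and the flow has every rate $\beta\le1/2$ with $C=K=9$. Yet, for every $\gamma\in(0,1]$, some solution of (1) has $\inf_kR(z^k)>0$.*

(b) *There are a globally Lipschitz $F$ and a continuous maximal monotone $B$ on $\mathbb R^3$ such that the origin is globally exponentially stable for $\dot z=-F(z)-B(z)$. Yet, for every $\gamma>0$, the map $(I+\gamma B)^{-1}(I-\gamma F)$ has an orbit of constant nonzero norm.*

(c) *For every $\gamma>0$ there is a system (2) on $\mathbb R^3$, with $F$ monotone and $1$-Lipschitz, such that $0$ is the only equilibrium and $R(S_tz)\le2|z|/t$ for all $z\in D$. Yet (1) has an orbit of constant nonzero norm.*

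By Theorem 2 and part (a), a rate in the sense of Definition 1 is always inherited, up to logarithms, **if and only if $\beta>1/2$**. Part (b) shows that Theorem 1 depends on the implicit term being a subdifferential. Part (c) shows that Theorem 2 fails if (10) is required only for equilibria $u$.

### 3.4 Primal-dual algorithms

**Theorem 4**

(a) *Let $z=(x,y)$, $\varphi(z)=\varphi_1(x)+\varphi_2(y)$ and $F=(\nabla_x\Phi,-\nabla_y\Phi)$, with $\Phi$ continuously differentiable near $D$. Suppose that, on $D$, $\Phi$ is $\mu$-strongly convex in $x$ and concave in $y$, and that $F$ is $L$-Lipschitz with $L\ge\mu>0$. Let $z^\star$ be an equilibrium. There are absolute constants $c,C_\star>0$ such that, for $0<\gamma\le c\mu/L^2$, every solution of (1) satisfies $|z^k-z^\star|\le2|z^0-z^\star|$ for all $k$, and*

$$R(z^k)\le\frac{C_\star L\,|z^0-z^\star|}{\mu\gamma k}\quad\text{for }\mu\gamma k\ge1.$$

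(b) *In (3), let $f:\mathbb R^n\to\mathbb R$ be strongly convex and $g_1,\dots,g_r$ convex, all with locally Lipschitz gradients. Affine equality constraints are allowed, with the maximum omitted for their multipliers. If the set $E$ of KKT pairs is nonempty, then (A) and (F) hold with $\Omega=D$.*

In part (b), the multipliers may form an unbounded set. This happens in consensus optimization, where the Laplacian equality constraints are redundant. The contraction factor is $1-\Theta(\gamma)$, with an overshoot independent of $\gamma$. The factor guaranteed in [4] is $1-\Theta(\gamma^2)$.

## 4 Proof of Theorem 1

Section 4.1 proves three lemmas that are also used for Theorem 2. Sections 4.2 and 4.3 prove the equivalence, and Sect. 4.4 proves Corollary 1.

### 4.1 Preparatory lemmas

In this subsection we assume (4). Along a solution of (1), set

$$v^k:=(z^{k+1}-z^k)/\gamma,\qquad r_k:=R(z^k),$$

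so that

$$-v^k-F(z^k)\in\partial\varphi(z^{k+1}).\tag{11}$$

The maps $I-\gamma F$ and $T$ are $q$-Lipschitz with $q=1+\gamma L$. If $\ell=0$, we may take $q=(1+\gamma^2L^2)^{1/2}$.

**Lemma 1** *We have $|v^k|\le r_k$ and $r_{k+1}\le q|v^k|$. If $r_k<\infty$ and $p\in A(u)$, then*

$$\langle v^k+p\mid z^k-u\rangle\le\ell|z^k-u|^2+\gamma|v^k|\big(r_k-|v^k|\big).\tag{12}$$

*Proof* By (11), $A(z^{k+1})$ contains $-v^k+F(z^{k+1})-F(z^k)$, whose norm is at most $q|v^k|$.

Suppose that $r_k<\infty$, and let $a$ be the least-norm element of $A(z^k)$. Convexity gives

$$\begin{aligned}\varphi(u)&\ge\varphi(z^{k+1})+\langle v^k+F(z^k)\mid z^k-u+\gamma v^k\rangle,\\ \varphi(z^k)&\ge\varphi(u)+\langle p-F(u)\mid z^k-u\rangle,\\ \varphi(z^{k+1})&\ge\varphi(z^k)+\gamma\langle a-F(z^k)\mid v^k\rangle.\end{aligned}$$

Adding these inequalities, we obtain

$$0\ge\langle v^k+p\mid z^k-u\rangle+\langle F(z^k)-F(u)\mid z^k-u\rangle+\gamma\langle v^k+a\mid v^k\rangle,$$

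which implies (12). The choice $u=z^k$ gives $|v^k|\le r_k$. □

The next lemma is an a posteriori error estimate in the spirit of [19].

**Lemma 2** *Let $\gamma L\le1$, $t=n\gamma$, and $r_0,\dots,r_{n-1}\le\rho<\infty$. Then*

$$|z^n-S_tz^0|\le3e^{3\ell t}\sqrt{\gamma t}\,\rho.$$

*Proof* Let $\hat z$ be the piecewise linear curve with $\hat z(k\gamma)=z^k$. Set $w(s):=S_sz^0$ and $y:=|\hat z-w|^2$. By (5), $|\dot w|\le\bar\rho:=e^{\ell t}\rho$ on $[0,t]$. For almost every $s\in(k\gamma,(k+1)\gamma)$, apply (12) with $u=w(s)$ and $p=-\dot w(s)$:

$$\begin{aligned}\tfrac12\dot y&=\langle v^k-\dot w\mid z^k-w\rangle+(s-k\gamma)\langle v^k-\dot w\mid v^k\rangle\\&\le\ell|z^k-w|^2+\gamma|v^k|(r_k+|\dot w|)\le2\ell y+4\gamma\bar\rho^2.\end{aligned}$$

The last step uses $|z^k-w|^2\le2y+2\gamma^2\bar\rho^2$ and $\gamma\ell\le1$. Grönwall's inequality gives $y(t)\le8\gamma t\,e^{4\ell t}\bar\rho^2$. □

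It follows that, for every compact $\Xi\subseteq D$ and every $\Theta>0$,

$$\lim_{\gamma\to0}\ \sup_{z\in\Xi,\ k\gamma\le\Theta}|T^kz-S_{k\gamma}z|=0.\tag{13}$$

Indeed, Lemmas 1 and 2 give the limit for each $z\in\operatorname{dom}A$. Such points are dense in $D$, and all the maps involved are $e^{L\Theta}$-Lipschitz.

The third lemma adapts the smoothing estimates of Brezis [5] and Güler [12] to (1).

**Lemma 3** *Let $m\ge2$ and $\tau:=m\gamma\le1/L$. For all $z^0\in D$ and $u\in\operatorname{dom}A$,*

$$r_m\le32\Big(R(u)+\frac{|z^0-u|}{\tau}\Big).$$

*Proof* Let $p$ be the least-norm element of $A(u)$, and define

$$\delta:=|z^0-u|+\tau|p|,\qquad G^k:=F(z^k)-F(u)+p,$$

$$\psi(z):=\varphi(z)-\varphi(u)-\langle p-F(u)\mid z-u\rangle.$$

Then $\psi\ge0=\psi(u)$ and $z^{k+1}=\operatorname{prox}_{\gamma\psi}(z^k-\gamma G^k)$. Hence $|z^{k+1}-u|\le(1+\gamma L)|z^k-u|+\gamma|p|$. For $k\le m$, this gives $|z^k-u|\le3\delta$ and $|G^k|\le4\delta/\tau$.

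Test the subgradient $-v^k-G^k\in\partial\psi(z^{k+1})$ at $u$:

$$\gamma\psi(z^{k+1})\le\tfrac12|z^k-u|^2-\tfrac12|z^{k+1}-u|^2+12\gamma\delta^2/\tau.$$

Thus $\gamma\sum_{k=1}^m\psi(z^k)\le\frac{25}2\delta^2$. Testing the same subgradient at $z^k$, for $1\le k<m$, gives

$$\tfrac\gamma2|v^k|^2\le\psi(z^k)-\psi(z^{k+1})+8\gamma\delta^2/\tau^2.$$

Multiply by $k\gamma$ and sum. Since $\tau^2/4\le\sum_{k=1}^{m-1}k\gamma^2\le\tau^2/2$, we get

$$\frac{\tau^2}{8}\min_{1\le k<m}|v^k|^2\le\gamma\sum_{k=1}^{m-1}\psi(z^k)+4\delta^2\le\frac{33}{2}\delta^2.$$

By Lemma 1, $r_m\le e|v^k|$ for all $k<m$. Therefore $r_m\le e\sqrt{132}\,\delta/\tau\le32\delta/\tau$. □

### 4.2 Descent on a time window

Assume (F). Fix $\Xi$ and the corresponding $\Xi'$. Choose $\eta>0$ such that the compact set

$$N:=\{z\in D:\operatorname{dist}(z,\Xi')\le2\eta\}$$

lies in $\Omega$, and let (7) hold on $N$ with $(M,\alpha)$. Fix $M'>M$ and $\alpha'\in(0,\alpha)$.

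Truncate $F$ outside a ball containing all solutions of (2) from $N$ and all points of $E$ nearest to points of $N$. We may then assume (4) with $\ell=L$. The truncation is harmless because the iterates will be shown to stay in $N$.

If $z^0\in N$ and $z^\star\in E$ is nearest to $z^0$, then $Tz^\star=z^\star$. Hence

$$|z^k-z^\star|\le e^{L\gamma k}d(z^0)\quad\text{for all }k.\tag{14}$$

Choose $\Theta\ge1$ with $M'e^{-(\alpha-\alpha')\Theta}\le1$. We claim that, for all small $\gamma$,

$$z^0,\dots,z^k\in N,\quad k\gamma\le2\Theta\quad\Longrightarrow\quad d(z^k)\le M'e^{-\alpha\gamma k}d(z^0).\tag{15}$$

Let $m:=\lceil\gamma^{-3/4}\rceil$ and $\tau:=m\gamma$. Then $\tau\ge\gamma^{1/4}$, and $\tau\to0$ as $\gamma\to0$. For $k\le m$, (14) gives $d(z^k)\le e^{(L+\alpha)\tau}e^{-\alpha\gamma k}d(z^0)$, which suffices for small $\gamma$.

Now let $k>m$. Lemma 3 with $u=z^\star$ gives $r_m\le32d(z^0)/\tau$, and Lemma 1 gives $r_j\le e^{2L\Theta}r_m$ for $m\le j\le k$. Lemma 2, started at $z^m$, yields

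$$|z^k-S_{(k-m)\gamma}z^m|\le96\sqrt{2\Theta}\,e^{8L\Theta}\gamma^{1/4}d(z^0).$$

Applying (7) at $z^m\in N$ and using (14), we obtain

$$d(z^k)\le\Big(Me^{(L+\alpha)\tau}+96\sqrt{2\Theta}\,e^{(8L+2\alpha)\Theta}\gamma^{1/4}\Big)e^{-\alpha\gamma k}d(z^0).$$

The bracket tends to $M$ as $\gamma\to0$, which proves (15).

### 4.3 Equiboundedness and exponential bound

As in [13], we concatenate windows. Let $n:=\lceil\Theta/\gamma\rceil$, with $\gamma\le1$. By (15) and the choice of $\Theta$, a window of $n$ steps in $N$ multiplies $d$ by at most $e^{-\alpha'\gamma n}$. By (14), the displacement within a window starting at $z\in N$ is at most $2e^{2L\Theta}d(z)$. Therefore $z^0,\dots,z^k\in N$ implies

$$d(z^k)\le M'e^{-\alpha'\gamma k}d(z^0),\qquad|z^{k+1}-z^0|\le\kappa\,d(z^0),\tag{16}$$

where $\kappa:=2e^{2L\Theta}/(1-e^{-\alpha'\Theta})$.

It remains to show that iterates from $\Xi$ stay in $N$. Choose $\Theta_0>0$ with $\kappa Me^{-\alpha\Theta_0}\max_\Xi d\le\eta/2$, and let $n_0:=\lceil\Theta_0/\gamma\rceil$. By (13), for small $\gamma$ and all $z^0\in\Xi$,

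$$\operatorname{dist}(z^k,\Xi')\le\eta\quad\text{for }k\le n_0,\qquad\kappa\,d(z^{n_0})\le\eta.$$

Apply the second inequality of (16) starting from $z^{n_0}$. By induction, all later iterates lie within $\eta$ of $z^{n_0}$, and hence in $N$. The first inequality of (16) now proves (A) and the last statement of the theorem.

Conversely, assume (A), and truncate $F$ outside a ball containing $\Xi'$. By (13), the truncated flow from $\Xi$ is a limit of iterates. It therefore stays in $\Xi'$, solves the original inclusion, and satisfies (7). This proves (F). □

### 4.4 The Lyapunov function

We prove Corollary 1 by inf-convolution of a Lyapunov function, a device used in control [9] and in stochastic approximation [7].

Let $(M_0,\alpha_0)$ be the constants of (A) for $\Xi$. Set

$$b:=1+M_0^2\max_\Xi d^2,\qquad Q:=\{z\in D:d(z)^2\le2b\}.$$

Apply (A) to the compact set $Q$, obtaining $Q'$, $M$ and $\alpha\le\alpha_0$. Let $F$ be $L$-Lipschitz on $Q'$. Take $\bar\gamma$ small enough for both uses of (A), with $\bar\gamma L\le1$ and $\bar\gamma\alpha\le1$. Define the lower semicontinuous function

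$$W(u):=\sup_{k\ge0}e^{\alpha\gamma k/2}d(T^ku)\in[0,\infty].$$

It satisfies $W\ge d$ and $W(Tu)\le e^{-\alpha\gamma/2}W(u)$. Also, $W\le M_0d$ on $\Xi$ and $W\le Md$ on $Q$. On $Q$, terms with $e^{\alpha\gamma k/2}>M$ do not exceed the term $k=0$. Hence $W$ is Lipschitz on $Q$ with constant $\kappa:=M^{1+2L/\alpha}$.

Set $\Lambda:=32\kappa^2M^2(3L+\alpha)/\alpha$ and

$$V(z):=\min_{u\in D}\big\{W(u)^2+\Lambda|z-u|^2\big\}.$$

The triangle inequality gives $V\ge d^2/2$. Choosing $u\in E$ gives $V\le\Lambda d^2$, and choosing $u=z$ gives $V\le b$ on $\Xi$.

Let $V(z)\le b$, and let $u$ attain the minimum. Then $z,u\in Q$, and

$$\Lambda|z-u|^2\le W(z)^2-W(u)^2\le2\kappa M\,d(z)\,|z-u|.$$

Thus $\Lambda|z-u|\le2\kappa Md(z)$ and $\Lambda|z-u|^2\le8\kappa^2M^2V(z)/\Lambda$.

Let $\zeta:=z-u-\gamma(F(z)-F(u))$, and let $z^+$ be the argument of $V$ in (9). Using $Tu$ as a competitor, we obtain

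$$\begin{aligned}V(z^+)&\le e^{-\alpha\gamma}W(u)^2+\Lambda|\zeta+\gamma w|^2\\&\le e^{-\alpha\gamma}V(z)+\gamma(3L+\alpha)\Lambda|z-u|^2+2\gamma\Lambda\langle\zeta\mid w\rangle+\Lambda\gamma^2|w|^2.\end{aligned}$$

The first two terms sum to at most $(1-\alpha\gamma/4)V(z)$. This proves (9) with $a=\alpha/4$ and $\xi=2\Lambda\zeta$. Finally, $|\xi|\le8\kappa Md(z)\le\Lambda d(z)$. □

## 5 Proof of Theorem 2

### 5.1 Preliminary definitions

Here (4) holds with $\ell=0$. Set

$$p:=\beta+\tfrac12>1,\qquad\eta:=\beta-\tfrac p2>0,\qquad\theta_j:=h^{p^j}\quad(j\ge0),$$

where $h$ is chosen so large that

$$\log h\ge p,\qquad h^{p-1}\ge2,\qquad224\,CK\sum_{j\ge0}C^j\theta_j^{-\eta}\le\frac1{16}.\tag{17}$$

Such an $h$ exists because the series converges for $h>1$ and tends to zero as $h\to\infty$. Note that $\theta_{j+1}=\theta_j^p\ge2\theta_j$. Define

$$\chi(t):=\frac{\log^\nu(e+t)}{(1+t)^\beta},\qquad\Sigma:=\sup_{0<\gamma\le1}\gamma\sum_{k\ge0}\chi(k\gamma)^2,\qquad C_1:=\max\{2+32h,\,3000K\}.$$

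The number $\Sigma$ is finite because $2\beta>1$. Choose $c\in(0,1/2]$ with

$$192\sqrt{2hc}\le\tfrac1{16},\qquad66^2C_1^2\Sigma\,c\le1.\tag{18}$$

All these constants depend only on $(\beta,C,K)$. Fix $\gamma\le c/L^2$ and let $m:=\lfloor1/(\gamma L)\rfloor$. Then $m\ge2$ and $1/(2L)\le m\gamma\le1/L$.

### 5.2 A chain of flows

**Lemma 4** *Let $t=n\gamma\ge16h$, $\delta:=\max_{k\le n}|z^k-z^\star|$ and $\rho:=\max_{n/2\le k<n}r_k$. Then*

$$r_n\le512K\,\frac{\log^\nu t}{t^\beta}\,\delta+\frac\rho8.$$

*Proof* Let $J\ge1$ be the least index with $\theta_J>t/16$. For $j<J$, let $h_j$ be $\theta_j$ rounded up to a multiple of $\gamma$. Let $h_J$ be $t/16$ rounded up in the same way. Then $h_j\le2\theta_j$ for all $j\le J$, and

$$m\gamma+\sum_{j=0}^Jh_j\le1+4\theta_{J-1}+\frac t8\le\frac t2.$$

Going backward from $n$, define

$$k_0:=n-m,\qquad k_{j+1}:=k_j-h_j/\gamma,\qquad u_j:=S_{h_j}z^{k_{j+1}}\qquad(0\le j\le J).$$

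All these indices lie in $[n/2,n)$. By Lemma 2,

$$|z^{k_j}-u_j|\le3\sqrt{2\gamma\theta_j}\,\rho.\tag{19}$$

For $j<J$, apply (10) with $z=z^{k_{j+1}}$ and comparison point $u_{j+1}$. Using (19) and $\gamma\le1$,

$$R(u_j)\le CR(u_{j+1})+K\theta_j^{-\beta}\big(3\sqrt2\,\theta_j^{p/2}+1\big)\rho\le CR(u_{j+1})+6K\theta_j^{-\eta}\rho.$$

For $j=J$, use the comparison point $z^\star$. Since $h_J\ge t/16\ge\theta_{J-1}$,

$$R(u_J)\le16Kt^{-\beta}\delta+K\theta_{J-1}^{-\eta}\rho.$$

Combining these bounds gives

$$R(u_0)\le16KC^Jt^{-\beta}\delta+7CK\rho\sum_{j\ge0}C^j\theta_j^{-\eta}.$$

From $\theta_{J-1}\le t$ and $\log h\ge p$ we get $p^J\le\log t$. Hence $C^J=(p^J)^\nu\le\log^\nu t$.

Finally, apply Lemma 3 to the last $m$ steps, with $u=u_0$. By (19),

$$r_n\le32R(u_0)+192L\sqrt{2\gamma h}\,\rho.$$

The claim follows from (17) and (18). □

### 5.3 Convergence rate and boundedness

Taking $u=z^\star$ and the element $0\in A(z^\star)$ in (12) gives

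$$|z^{k+1}-z^\star|^2\le|z^k-z^\star|^2+\gamma^2\big(2r_k|v^k|-|v^k|^2\big)\le|z^k-z^\star|^2+\gamma^2r_k^2.\tag{20}$$

Suppose first that $N_0:=|z^0-z^\star|+r_0$ is finite. We prove by induction that

$$r_n\le C_1N_0\,\chi(n\gamma),\qquad|z^n-z^\star|^2\le|z^0-z^\star|^2+\gamma C_1^2\Sigma N_0^2.\tag{21}$$

Assume (21) at all indices below $n$, and let $t=n\gamma$. The second inequality at $n$ follows by summing (20).

If $t<16h$, Lemma 1 and (18) give $r_n\le e^{8hc}r_0\le2r_0\le C_1N_0\chi(t)$.

If $t\ge16h$, we use Lemma 4. We have $\delta\le2N_0$ by (18). Also $\rho\le2C_1N_0\chi(t)$, because $\chi(s)\le2\chi(t)$ for $s\in[t/2,t]$. Therefore

$$r_n\le\big(2048K+C_1/4\big)N_0\chi(t)\le C_1N_0\chi(t),$$

which completes the induction.

Now let $z^0\in D$ be arbitrary, and put $\delta_0:=|z^0-z^\star|$. For $k\le m$,

$$|z^k-z^\star|^2\le(1+\gamma^2L^2)^m\delta_0^2\le2\delta_0^2.$$

Lemma 3 gives $r_m\le64L\delta_0$. We may thus apply (21) starting from $z^m$, with $N_0\le66L\delta_0$. By (18), all later iterates satisfy $|z^k-z^\star|^2\le3\delta_0^2$. Since $1+(k-m)\gamma\ge k\gamma$, the residual bound of the theorem follows with $C_\star=66C_1$.

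Finally, $\sum_{k\ge m}r_k^2<\infty$. By (20), the distance from $z^k$ to each equilibrium converges. Since $r_k\to0$ and $A$ is maximal monotone, every weak cluster point is an equilibrium. Opial's lemma [3] gives weak convergence. □

## 6 Proof of Theorem 3

### 6.1 The critical exponent

The example consists of many oscillators. The explicit step injects energy into all of them, while the main damping term acts only on those of greatest speed.

For $n\ge6$, let $\varepsilon:=n^{-1/2}$ and $\omega_j:=\varepsilon^{j-1}$ for $1\le j\le n$. On $\mathbb C^n$, define

$$(Fx)_j:=i\omega_jx_j,\qquad\varphi(x):=\frac12\max_j\omega_j^2|x_j|^2+\frac{\varepsilon^2}{2}\sum_j\omega_j^2|x_j|^2.$$

The subgradients at $x$ have components $(p_j+\varepsilon^2)\omega_j^2x_j$, where $(p_j)$ is a probability vector supported on the maximizers of $\omega_j|x_j|$. Hence

$$|Fx|\le R(x)\le3|Fx|.\tag{22}$$

*The flow.* The function $\varphi$ is invariant under the rotations $e^{-tF}$. Thus $x(t):=S_tz$ is obtained by applying $e^{-tF}$ to the gradient flow of $\varphi$ from $z$. For any $u$, the form of the subgradients and (6) give

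$$|x_j(t)|\le e^{-\varepsilon^2\omega_j^2t}|z_j|,\qquad\omega_j^2|x_j(t)|^2\le2\varphi(x(t))\le2|Fu|^2+\frac{|z-u|^2}{t}.\tag{23}$$

Put $s_j:=\omega_j\sqrt t$. If $s_j\le1$ or $s_j\ge\varepsilon^{-2}$, then $s_je^{-\varepsilon^2s_j^2}\le1$. For such $j$, the first bound in (23) yields

$$\omega_j|x_j(t)|\le\omega_j|u_j|+|z_j-u_j|/\sqrt t.$$

At most two indices satisfy $1<s_j<\varepsilon^{-2}$. For these we use the second bound in (23). Together, the bounds give $|Fx(t)|\le3|Fu|+3|z-u|/\sqrt t$. By (22),

$$R(S_tz)\le9R(u)+9|z-u|/\sqrt t.\tag{24}$$

*The algorithm.* Let $6/n\le\gamma\le1$. Write $b_j:=\omega_j|x_j|$, and let $b_j^+$ be its value after one step. For some probability vector $(p_j)$ supported on the maximizers of $b_j^+$,

$$b_j^+\Big(1+\gamma\big(p_j+\tfrac1n\big)\omega_j^2\Big)=b_j\sqrt{1+\gamma^2\omega_j^2}\ge b_j\Big(1+\tfrac{2}{n}\gamma\omega_j^2\Big).$$

Here we used $\sqrt{1+s}\ge1+s/3$ on $[0,1]$.

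Suppose that all $b_j\ge1$. If some $b_j^+<1$, then $p_j>1/n$, so $j$ is a maximizer. Then every $b_l^+<1$, and so every $p_l>1/n$, which is impossible. The set $\{\min_jb_j\ge1\}$ is therefore invariant, and $R\ge\sqrt n$ on it.

Now take the Hilbert direct sum over $n\ge6$. The sum of the functions $\varphi$ is convex and lies between $0$ and $|x|^2$, so it is continuous. The flow and the algorithm act blockwise, and $0$ is the only equilibrium by (22). Inequality (24) persists by Minkowski's inequality. It implies (10) for every $\beta\le1/2$ when $t\ge1$, and (5) covers $t<1$. Each $\gamma\in(0,1]$ satisfies $\gamma\ge6/n$ in some block. This proves (a). □

### 6.2 An implicit term that is not a subdifferential

For $z=(x,y)\in\mathbb C\times\mathbb R$, let

$$B(z):=(x+ix\log|x|,\ 0),\qquad F(z):=(0,2y)-a(z)z,\qquad a(z):=\frac{4|x||y|}{|z|^2},$$

with $B$ and $F$ extended by continuity.

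At $x\ne0$, the derivative of $ix\log|x|$ is a skew map plus a map of norm one (compare [6]). Hence $B$ is monotone. It is maximal because it is continuous and defined everywhere. The map $F$ is positively homogeneous and Lipschitz on the unit sphere, so it is globally Lipschitz.

Along the flow, $\frac d{dt}|x|=(a-1)|x|$ and $\frac d{dt}|y|=(a-2)|y|$. If exactly one of $x,y$ vanishes, it remains zero and $a=0$. If neither vanishes, then $\sigma:=\log(|x|/|y|)$ satisfies $\dot\sigma=1$ and $a=2/\cosh\sigma$. In both cases $\int_0^\infty a\,dt\le2\pi$, so

$$|z(t)|\le e^{2\pi}e^{-t}|z(0)|.$$

Given $\gamma>0$, set $s:=\exp(-\sqrt{3+2/\gamma})$. Then $|1+\gamma+i\gamma\log s|=1+2\gamma$. If $|x|=y=s$, we have $a=2$, and the next iterate is

$$x^+=\frac{(1+2\gamma)\,x}{1+\gamma+i\gamma\log s},\qquad y^+=y.$$

Thus the circle $\{|x|=y=s\}$ is invariant. This proves (b). □

### 6.3 Comparison with equilibria only

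Given $\gamma>0$, define $s\in(0,1/3)$ by $1+3\gamma s=\sqrt{1+\gamma^2}$. On $\mathbb C\times\mathbb R$, let $F(x,y):=(ix,s^3y)$. Let $\varphi(x,y):=|x|^3/y$ for $y>0$, with $\varphi(0,0):=0$ and $\varphi:=+\infty$ elsewhere.

The function $\varphi$ is the square of the closed perspective of $|x|^{3/2}$, so it is convex and lower semicontinuous. Every $p\in A(z)$ satisfies $\langle p\mid z\rangle\ge s^3y^2$. Hence the origin is the only equilibrium.

Up to a rotation of $x$, the flow is the gradient flow of $\varphi+s^3y^2/2$. That gradient flow stays in $\overline{\mathbb B}_{|z|}(0)$ and, by (6), has speed at most $|z|/t$. While $x\ne0$,

$$\tfrac d{dt}|x|=-3|x|^2/y\le-3|x|^2/|z|,$$

so $|x(t)|\le|z|/(3t)$. Therefore $R(S_tz)\le|z|/t+|x(t)|\le2|z|/t$.

If $|x|=s$ and $y=1$, substitution in (11) shows that the next iterate is $\big((1-i\gamma)x/\sqrt{1+\gamma^2},\,1\big)$. This circle is invariant, which proves (c). □

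## 7 Proof of Theorem 4

### 7.1 The rate of the saddle flow

Replacing $(F,\varphi,\gamma)$ by $(F/\mu,\varphi/\mu,\gamma\mu)$, we may assume $\mu=1$. We show that the flow has rate $1$ with $C=1$ and $K=24$. Part (a) then follows from Theorem 2. The computation combines the proof of (6) with the relation between kinetic energy and the saddle function (see, e.g., [23]).

The convexity assumptions give

$$\langle p-p'\mid z-z'\rangle\ge|x-x'|^2\qquad\text{for }p\in A(z),\ p'\in A(z').\tag{25}$$

Fix $z,u\in\operatorname{dom}A$ and $t>0$. Write $z_s=(x_s,y_s):=S_sz$, with dots denoting right derivatives. The speed $v(s):=R(z_s)$ is nonincreasing. Apply (25) to $z_{s+h}$ and $z_s$, integrate, divide by $h^2$, and let $h\downarrow0$. This gives

$$\int_0^t|\dot x_s|^2ds\le\tfrac12v(0)^2.$$

We may therefore choose $\tau\in[t/2,t]$ with $|\dot x_\tau|^2\le v(0)^2/t$. Moreover, $|x_\tau-x_s|\le\sqrt t\,v(0)$ for $s\le\tau$.

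Let $\mathcal L:=\varphi_1+\Phi-\varphi_2$. The chain rule for convex functions [5, Lemme 3.3] gives $\frac d{ds}\mathcal L(z_s)=|\dot y_s|^2-|\dot x_s|^2$ almost everywhere. Passing through the point $(x_s,y_\tau)$ and using convexity and concavity,

$$\mathcal L(z_\tau)-\mathcal L(z_s)\le-\langle\dot x_\tau\mid x_\tau-x_s\rangle+\langle\dot y_s\mid y_\tau-y_s\rangle\le v(0)^2+\langle\dot y_s\mid y_\tau-y_s\rangle.$$

Integration by parts now yields

$$\begin{aligned}\frac{\tau^2}2v(t)^2\le\int_0^\tau s\,v(s)^2ds&=\int_0^\tau\big(\mathcal L(z_\tau)-\mathcal L(z_s)\big)ds+2\int_0^\tau s|\dot x_s|^2ds\\&\le\tfrac12|y_\tau-y_0|^2+2\tau v(0)^2.\end{aligned}$$

By (5), $|z_\tau-z|\le\tau R(u)+2|z-u|$. With $b:=R(u)+4|z-u|/t$, we conclude that

$$v(t)^2\le b^2+8v(0)^2/t.$$

Apply this inequality again to the pair $(S_tz,S_tu)$, for which $b$ is no larger. We obtain

$$v(2t)^2\le b^2(1+8/t)+64v(0)^2/t^2.$$

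If $b\le v(0)$, this implies $v(2t)\le b+12v(0)/t$. If $b>v(0)$, the same bound holds because $v$ is nonincreasing. Replacing $2t$ by $t$ gives (10) with $\beta=C=1$ and $K=24$. □

### 7.2 The Arrow-Hurwicz-Uzawa algorithm

Let $f$ be $\mu$-strongly convex. Fix $z^\star=(x^\star,\lambda^\star)\in E$, a compact $\Xi\subseteq D$, and $\rho>0$ with $\Xi\subseteq\overline{\mathbb B}_\rho(z^\star)$. Add to $\varphi$ the indicator function of $\overline{\mathbb B}_{3\rho}(x^\star)\times\overline{\mathbb B}_{3\rho}(\lambda^\star)$. Part (a) applies to this restricted problem, with $\Phi$ the Lagrangian and some $L\ge\mu$.

For $\gamma\le c\mu/L^2$, its iterates from $\Xi$ stay in $\overline{\mathbb B}_{2\rho}(z^\star)$. The added constraints are inactive there, so the iterates and residuals are those of (3). Since $E$ is closed and convex, the point of $E$ nearest to any point of this ball also lies in the ball.

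We claim that, for some $\kappa>0$,

$$d(z)\le\kappa R(z)\qquad\text{on }D\cap\overline{\mathbb B}_{2\rho}(z^\star).\tag{26}$$

Let $\mathrm I:=\{i:g_i(x^\star)<0\}$. Then $E=\{x^\star\}\times P$, where $P$ is the polyhedron defined by the sign constraints, by $\nabla f(x^\star)+\nabla g(x^\star)\lambda=0$, and by $\lambda_i=0$ for $i\in\mathrm I$. Hoffman's bound [14] gives $\kappa_1$ such that, for every $\lambda$ satisfying the sign constraints,

$$\operatorname{dist}(\lambda,P)\le\kappa_1\Big(|\nabla f(x^\star)+\nabla g(x^\star)\lambda|+\sum_{i\in\mathrm I}\lambda_i\Big).$$

The first term in the bracket is at most $\sigma:=R(z)+L|x-x^\star|$. If $i\in\mathrm I$ and $\lambda_i>0$, then $|g_i(x)|\le R(z)$. In that case $|g_i(x^\star)|\le\sigma$, so $\lambda_i\le2\rho\le2\rho\sigma/|g_i(x^\star)|$. It follows that

$$d(z)\le\kappa_2\big(R(z)+|x-x^\star|\big)$$

for some $\kappa_2$. Applying (25), before rescaling, at the nearest point of $E$ gives $\mu|x-x^\star|^2\le R(z)d(z)$. Young's inequality now yields (26).

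Apply part (a) starting from any iterate $z^j$, with its nearest equilibrium. Together with (26), this gives $d(z^{j+k})\le2d(z^j)$ for all $k$, and

$$d(z^{j+k})\le\frac{\kappa C_\star L}{\mu\gamma k}\,d(z^j)\quad\text{for }\mu\gamma k\ge1.$$

Thus $d$ is at least halved every $\lceil\Theta/\gamma\rceil$ steps, where $\Theta:=\max\{1,2\kappa C_\star L\}/\mu$ does not depend on $\gamma$. This proves (A), and (F) follows from Theorem 1. □

## 8 Conclusions

The discontinuity of a convex projection does not prevent one from analyzing an algorithm through its flow. In finite dimension, exponential stability passes between (1) and (2), with arbitrarily small losses in the constants. For monotone Lipschitz problems with a solution, the rates of Definition 1 always pass to the algorithm, up to logarithms, exactly when they are faster than $t^{-1/2}$.

Two questions about Theorem 2 remain open: whether the logarithmic factor is needed when $C>1$, and whether the endpoint $\beta=1/2$ is inherited in the special case $C=1$.

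## References

1. Arrow, K.J., Hurwicz, L., Uzawa, H.: Studies in Linear and Non-linear Programming. Stanford University Press (1958)
2. Barbu, V.: Nonlinear Differential Equations of Monotone Types in Banach Spaces. Springer (2010)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
4. Bin, M., Notarnicola, I., Parisini, T.: Semiglobal exponential stability of the discrete-time Arrow-Hurwicz-Uzawa primal-dual algorithm for constrained optimization. Math. Program. **208**, 629–660 (2024)
5. Brezis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland (1973)
6. Cazenave, T., Haraux, A.: Équations d'évolution avec non linéarité logarithmique. Ann. Fac. Sci. Toulouse Math. **2**, 21–51 (1980)
7. Chen, Z., Maguluri, S.T., Shakkottai, S., Shanmugam, K.: Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. Adv. Neural Inf. Process. Syst. **33** (2020)
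8. Cherukuri, A., Mallada, E., Cortés, J.: Asymptotic convergence of constrained primal-dual dynamics. Syst. Control Lett. **87**, 10–15 (2016)
9. Clarke, F.H., Ledyaev, Y.S., Sontag, E.D., Subbotin, A.I.: Asymptotic controllability implies feedback stabilization. IEEE Trans. Autom. Control **42**, 1394–1407 (1997)
10. Dungey, N.: On time regularity and related conditions for power-bounded operators. Proc. Lond. Math. Soc. **97**, 97–116 (2008)
11. Feijer, D., Paganini, F.: Stability of primal-dual gradient dynamics and applications to network optimization. Automatica **46**, 1974–1981 (2010)
12. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
13. Higham, D.J., Mao, X., Stuart, A.M.: Exponential mean-square stability of numerical solutions to stochastic differential equations. LMS J. Comput. Math. **6**, 297–313 (2003)
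14. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
15. Josz, C.: Lyapunov stability of the Euler method. arXiv:2509.11415 (2025)
16. Kloeden, P.E., Lorenz, J.: Stable attracting sets in dynamical systems and in their one-step discretizations. SIAM J. Numer. Anal. **23**, 986–995 (1986)
17. Li, W., Pavel, L., Antsaklis, P.J., Lin, H.: On the convergence of discrete-time primal-dual algorithm for distributed GNE seeking. arXiv:2611.34757 (2026)
18. Nevanlinna, O.: Convergence of Iterations for Linear Equations. Birkhäuser (1993)
19. Nochetto, R.H., Savaré, G., Verdi, C.: A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Commun. Pure Appl. Math. **53**, 525–589 (2000)
20. Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113–1163 (2010)
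21. Raghunathan, A.U., Linderoth, J.T.: Stability analysis of discrete-time linear complementarity systems. arXiv:2012.13287 (2020)
22. Sanfelice, R.G., Teel, A.R.: Dynamical properties of hybrid systems simulators. Automatica **46**, 239–248 (2010)
23. Seung, H.S.: Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation. arXiv:1903.02536 (2019)
24. Stetter, H.J.: Analysis of Discretization Methods for Ordinary Differential Equations. Springer (1973)
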